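# Touchdown in electrostatic actuators under time delayed feedback: collisions through the squeeze film and soft landing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether, and how, the gap $x$ can vanish in finite time in the actuator model
$$
\ddot x+f(x)\dot x+x=1-\frac{e\,\mathcal V^2}{x^2},\qquad \mathcal V=V(t)+g_1\big(x(t)-x(t-d)\big)+g_2\big(\dot x(t)-\dot x(t-d)\big),
$$
where $d>0$ and $f\ge 0$. For $g_2\neq0$, some solution ends in contact if and only if $\int_0^1f(x)\exp(-eg_2^2/x)\,\mathrm dx<\infty$. Thus the squeeze film damping $f=\gamma/x^3$, which forbids contact when $g_2=0$, no longer does so for any other velocity gain. For $g_2\ne0$ we classify the contacts under squeeze film and under linear damping. We then prove two sharp laws. First, consider smooth data whose motion for $\gamma=g_2=0$ ends in contact under a voltage $\mathcal V_0>0$. For small $\gamma$ and $g_2$, contact persists exactly when $g_2<0$ and $\gamma\le\gamma_c(g_2)$, where $\gamma_c\sim\Gamma_*e^2\mathcal V_0|g_2|^3$ and $\Gamma_*\in[8/3,2\sqrt2]$ is a universal constant. Second, let a DC voltage above pull-in be applied at rest, with linear damping and $g_1\le0<g_2$. Then the electrode lands with finite speed, and we find the exact asymptotics of this speed as $g_2\to\infty$.

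## 1. Introduction

In the actuator of Nathanson et al. [13], an electrode held by a spring is attracted towards a fixed parallel electrode by a voltage $\mathcal V$. If the gap $x$ is normalized to be $1$ at rest, its equation is
$$
\ddot x+f(x)\dot x+x=1-\frac{e\,\mathcal V^2}{x^2},\qquad x\in\,]0,\infty[, \tag{1}
$$
where $e>0$ is a physical parameter. The usual damping coefficients are
$$
f(x)=c\quad\text{(linear damping)},\qquad f(x)=\gamma/x^3\quad\text{(squeeze film damping)},
$$
with $c,\gamma>0$. Under a constant voltage $v_0>0$, equilibria exist only up to the pull-in voltage $v_0^*=\sqrt{4/(27e)}$. Periodic solutions under periodic voltages are studied in [4, 9].

**Delay in MEMS.** The controller of Pyragas [14], applied to electrostatic resonators in [2], feeds back the difference between the present and the past state. With $x_d(t)=x(t-d)$, the voltage becomes
$$
\mathcal V=V(t)+g_1(x-x_d)+g_2(\dot x-\dot x_d). \tag{2}
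$$
Amster, Rivera and Arredondo [3] formulated (1)–(2) with both damping laws. They studied the stability of the working equilibrium and the continuation of periodic solutions for small gains or small delay. Their simulations show very different behavior for the two signs of $g_2$. All of this concerns motions that stay away from $x=0$.

**Touchdown in MEMS.** Contact between the electrodes has been studied without the controller. For linear damping and constant voltage, Flores [7] proved the existence of a dynamic pull-in value; see [1] for a recent study that includes the Casimir force, and [8] for the duration of the collapse. Ichida, Kakuno and Yamane [11] showed that above $v_0^*$ the motion from rest ends at a time $t_*$ with $x\sim C(t_*-t)^{2/3}$, hence with infinite speed. A squeeze film, in contrast, forbids contact in finite time. This is an elementary instance of the no-collision phenomenon of viscous fluids [10]. In switches, the impact speed is commonly reduced by a series resistor or by charge drive [5, 6, 12].

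The controller does not move the equilibria, but it puts the speed of the electrode inside a singular force. It is therefore natural to ask: *does delayed feedback change whether, and how, the electrodes touch?* We have not found this question in the literature. The answer is affirmative for every $d>0$.

▷ If $g_2\ne0$, no damping coefficient that grows like a power of $1/x$ excludes contact. An open set of motions ends with $x\sim eg_2^2/|\ln(t_*-t)|$ (Theorem 4). For each of the two damping laws there is only one other kind of contact (Theorem 5).

▷ Suppose that the data are smooth, that the motion with $\gamma=g_2=0$ ends in contact under a positive voltage, and that $\gamma$ and $g_2$ are small. Then the film fails exactly when $g_2<0$ and $\gamma$ does not exceed a threshold which is asymptotically cubic in the gain (Theorem 6).

▷ If $g_1\le0$, a large negative $g_2$ produces a collision from rest under any given DC voltage, however small (Theorem 7).

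▷ If $g_1\le0<g_2$ and a DC voltage above pull-in is applied at rest, the film always holds, while under linear damping the electrode lands with finite speed (Theorem 8).

The proofs rely on differential inequalities, on the classical integrating factor for equations quadratic in the velocity, and on an $L^1$ functional of the kind familiar from compartmental delay equations. Section 2 contains the preliminary estimates and Section 3 the theorems. Section 4 evaluates the two asymptotic laws for the device of [3]. The Appendix treats the equation that defines $\Gamma_*$.

## 2. Preliminary results

We assume that $d>0$, that $f\in C^1(]0,\infty[)$ is nonnegative, and that $V$ is continuous with $0<V_{\min}\le V(t)\le V_{\max}$. A positive history $\varphi\in C^1[-d,0]$ determines, by the method of steps, a maximal solution of (1)–(2) on $[-d,t_*[$. On compact subintervals it depends on the history and on the parameters in a locally Lipschitz way, in the $C^1$ norm. We say that the solution *touches down* if $t_*<\infty$, and that it is *captured* if $t_*=\infty$ and $x(t)\to0$.

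We use the notation
$$
w=-\dot x,\quad s=1/x,\quad u=\sqrt e\,\mathcal V,\quad k=\sqrt e\,g_1,\quad h=\sqrt e\,g_2,\quad \ell=|h|,\quad \kappa=h^2=eg_2^2 .
$$
Then
$$
u=p-hw,\qquad p=a+kx,\qquad a=\sqrt e\,V-kx_d+hw_d .
$$
The function $a$ involves only the past of the solution, so it is continuous on $[0,t_*+d[$. Equation (1) reads
$$
x^2\dot w=(p-hw)^2-x^2f(x)w-x^2(1-x), \tag{3}
$$
and it implies
$$
\frac{\mathrm d}{\mathrm dt}\Big(x^2w+\int_x^1r^2f(r)\,\mathrm dr\Big)=u^2-2xw^2-x^2(1-x). \tag{4}
$$
Where $w>0$ we may take $s$ as the independent variable, since $\dot s=s^2w$. Primes then denote derivatives in $s$, and the left side of (3) equals $ww'$.

### The end of a solution

**Lemma 1.** *If $t_*<\infty$, then $w$ is bounded below and integrable on $[0,t_*[$, and $x(t)\to0$ as $t\to t_*$. If in addition the damping is of squeeze film type, then $g_2\neq0$ and $w$ is unbounded above.*

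*Proof.* By (3), $\dot w\ge-1$ whenever $w\le0$, so $w$ is bounded below. Since $\int_0^tw\le x(0)$, it is integrable, and $x$ has a limit. If this limit were positive, we would have $|\dot w|\le C(1+|w|)^2$. Then $\ln(1+|w|)$ would have an integrable derivative, and the solution could be continued.

If $g_2=0$ or $w$ is bounded, then $u$ is bounded, and (4) gives $\int_0^1r^2f(r)\,\mathrm dr<\infty$. This is false for $f=\gamma/x^3$. ∎

### Capture by the squeeze film

The controller replays any burst of speed after a time $d$. The next lemma guarantees that these echoes neither release the electrode nor drive it into contact.

**Lemma 2.** *Let $f=\gamma/x^3$. Suppose that $x(t_2)=\varepsilon\le1/2$ and $w(t_2)\ge0$ for some $t_2\ge0$, where*
$$
8\varepsilon^2\le eV_{\min}^2,\qquad 4\varepsilon(|g_1|d+2|g_2|)\le V_{\min},\qquad 8(d+1)\varepsilon^2<3\gamma . \tag{5}
$$
*Then $x<2\varepsilon$ on $[t_2,t_*[$. Suppose also that $|w|\le N$ on $[t_2-d,t_2]$, that $|\sqrt e\,V+k(x-x_d)|\le M$ on $[t_2,t_*[$, and that*
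$$
2\varepsilon\big((M+2\ell N)^2+1\big)<\gamma N. \tag{6}
$$
*Then the solution is captured.*

*Proof.* The function $Y=w+\gamma/(2x^2)$ satisfies $\dot Y\ge u^2/x^2-1\ge-1$. Assume that $x\le2\varepsilon$ on $[t_2,t]$. On this interval the first condition in (5) gives
$$
\frac{u^2}{x^2}\ge\frac{2\mathcal V^2}{V_{\min}^2}\ge\frac{2\mathcal V}{V_{\min}}-\frac12 .
$$
If $t\ge t_2+d$, the feedback terms telescope, so that
$$
\int_{t_2+d}^t\mathcal V\ge V_{\min}(t-t_2-d)-2\varepsilon(|g_1|d+2|g_2|)\ge V_{\min}\big(t-t_2-d-\tfrac12\big).
$$
Therefore
$$
Y(t)\ge\frac{\gamma}{2\varepsilon^2}-d-1+\frac12\max\{0,t-t_2-d\}.
$$
At a first time with $x=2\varepsilon$ we would have $w\le0$ and $Y\le\gamma/(8\varepsilon^2)$, against the last condition in (5). This proves the first assertion.

Whenever $|w|=N$ and $|w_d|\le N$, (3) and (6) give
$$
x^2\frac{\mathrm d}{\mathrm dt}|w|\le(M+2\ell N)^2+1-\frac{\gamma N}{2\varepsilon}<0 .
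$$
Hence $|w|\le N$ on $[t_2,t_*[$, and $t_*=\infty$ by Lemma 1. Since $Y\to\infty$, for each $\xi>0$ we eventually have $w\ge1$ whenever $x\ge\xi$. Thus $x\to0$. ∎

### The inner equation

For small negative gains, the last stage of the collapse will be compared with the problem
$$
W\frac{\mathrm dW}{\mathrm dS}=(1+W)^2-\Gamma SW,\qquad W(0)=0 . \tag{7}
$$
The following result is proved in the Appendix.

**Proposition 3.** *For each $\Gamma>0$, problem (7) has a unique solution $W_\Gamma$ that is continuous on $[0,\infty[$ and positive on $]0,\infty[$. It is continuous and nonincreasing in $\Gamma$, and $W_\Gamma\sim\sqrt{2S}$ as $S\to0$. There is a number*
$$
\Gamma_*\in[\,8/3,\;2\sqrt2\,]
$$
*such that $W_\Gamma$ is increasing and unbounded for $\Gamma\le\Gamma_*$, and bounded for $\Gamma>\Gamma_*$. Moreover, $W_{\Gamma_*}(4)>4$.*

## 3. Main results

### When contact is possible

Let $g_2\ne0$. We call a solution a *runaway* if it touches down and
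$$
w(t)\exp\big(-\kappa/x(t)\big)\to K\in\,]0,\infty[\qquad\text{as }t\to t_* .
$$
In this case $t_*-t\sim K^{-1}\int_0^x\exp(-\kappa/r)\,\mathrm dr\sim x^2\exp(-\kappa/x)/(\kappa K)$, so
$$
x(t)\sim\frac{eg_2^2}{|\ln(t_*-t)|}.
$$

**Theorem 4 (Contact criterion).** *Let $g_2\ne0$. Some solution of (1)–(2) touches down if and only if*
$$
\int_0^1f(x)\exp(-eg_2^2/x)\,\mathrm dx<\infty . \tag{8}
$$
*If (8) holds, the histories of the runaways form a nonempty open subset of $C^1[-d,0]$.*

*Proof.* Put $E(x)=\exp(-\kappa/x)$. The term $\kappa w^2$ of (3) cancels in the identity
$$
\frac{\mathrm d}{\mathrm dt}\Big(Ew+\int_x^1fE\Big)=E\Big(\frac{p^2-2hpw}{x^2}-1+x\Big). \tag{9}
$$
If $t_*<\infty$, Lemma 1 shows that the right side is integrable and that $Ew$ is bounded below. This yields (8).

Now assume (8) and set $I=Ew-\int_0^xfE$. We claim that for all $M,m>0$ there is $\xi>0$, independent of $f$, such that a solution is a runaway as soon as some $t_1\ge0$ satisfies
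$$
x(t_1)<\xi,\qquad I(t_1)>2m,\qquad |a|<M\ \text{ on }[t_1,t_1+d/2]. \tag{10}
$$
Indeed, let $\xi\le1$. While $I\ge m$ and $t\le t_1+d/2$, we have $w\ge m$. Then (9) gives $|\dot I|\le Cw$, with $C$ depending only on $M,m,h,k$, so $|I(t)-I(t_1)|\le C\xi$. Take $\xi\le\min\{m/(2C),md/2\}$. Then $I$ stays above $3m/2$, and $x$ reaches $0$ before $t_1+d/2$. Since $I$ has a positive finite limit, so does $Ew$. This proves the claim.

To obtain (10) with $t_1=0$, take $\varphi=1$ on $[-d,-d/2]$, which fixes $M$. Then choose $\varphi(0)<\xi$ and $-\dot\varphi(0)$ large.

Finally, a runaway satisfies (10) with $m=K/3$, with $M>\max_{[0,t_*+d/2]}|a|$, and with $t_1$ close to $t_*$. These strict inequalities involve only the solution on $[-d,t_1]$, so they persist for nearby histories. ∎

**Remark 1.** For $f=\gamma/x^3$, the same argument shows that a runaway persists under small changes of $\gamma$.

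**Remark 2.** The feedback vanishes identically at $d=0$, yet (8) does not involve $d$. As regards contact, an arbitrarily short delay is a singular perturbation.

**Theorem 5 (Classification of contacts).** *Let $g_2\neq0$, and consider a solution that touches down and is not a runaway.*

1. *If $f=\gamma/x^3$, the contact is* critical*, meaning that*
$$
x(t)\sim\sqrt{\frac{2\gamma\,(t_*-t)}{eg_2^2}}\qquad\text{and}\qquad xw\to\frac{\gamma}{eg_2^2}.
$$
2. *If $f=c$, the contact is* soft*, meaning that $\dot x$ has a finite limit and $\mathcal V\to0$.*

*Proof.* We use that $\zeta'=\kappa\zeta+O(1)$ implies $\zeta=K\exp(\kappa s)+O(1)$ as $s\to\infty$, for some constant $K$.

**Case 1.** Fix $N>0$. Near $t_*$, equation (3) gives $\dot w<0$ whenever $w=N$. So $\liminf w<N$ would make $w$ bounded, against Lemma 1. Hence $w\to\infty$, and (3) becomes $w'=\kappa w-\gamma s+O(1)$. Therefore
$$
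w=K\exp(\kappa s)+\gamma s/\kappa+O(1),
$$
with $K\ge0$. The solution is not a runaway, so $K=0$. Thus $\frac{\mathrm d}{\mathrm dt}x^2=-2xw\to-2\gamma/\kappa$.

**Case 2.** We have $p\to p_*=a(t_*)$. For each $b\ne p_*/h$, equation (3) gives $\dot w>0$ on the level $w=b$ near $t_*$. Hence $w$ has a limit, finite or $+\infty$. In the latter case $w'=\kappa w+O(1)$, and the solution is a runaway. So the limit is finite, and $x\le C(t_*-t)$. Then $\int^{t_*}x^{-2}\,\mathrm dt=\infty$, and (3) forces $u\to0$. ∎

The next two subsections show that all three kinds of contact occur for an actuator that starts at rest.

### The threshold for the failure of the film

**Theorem 6 (Cubic law).** *Let $f=\gamma/x^3$. Fix $d$, $g_1$, an input $V\in C^1$ and a history $\varphi\in C^2[-d,0]$. Assume that the solution $x^0$ for $\gamma=g_2=0$ touches down at a time $t_0$, and that*
$$
\mathcal V_0:=V(t_0)-g_1x^0(t_0-d)>0 .
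$$
*Then there are $\varepsilon_0>0$ and a function $\gamma_c:\,]-\varepsilon_0,0[\,\to\,]0,\varepsilon_0[$ such that, for $0<\gamma<\varepsilon_0$ and $|g_2|<\varepsilon_0$:*

1. *If $g_2\ge0$, the solution is captured.*
2. *If $g_2<0$, the solution is a runaway for $\gamma<\gamma_c(g_2)$, has a critical contact for $\gamma=\gamma_c(g_2)$, and is captured for $\gamma>\gamma_c(g_2)$.*

*Moreover,*
$$
\lim_{g_2\to0^-}\frac{\gamma_c(g_2)}{|g_2|^3}=\Gamma_*\,e^2\,\mathcal V_0 . \tag{11}
$$

For instance, the hypotheses hold with $\mathcal V_0=v_0$ if $\varphi\equiv1$, $g_1=0$ and $V\equiv v_0$ with $ev_0^2>1/8$. Indeed, $x^0$ then satisfies $\dot x^2=(1-x)(2ev_0^2/x-1+x)$.

*Proof.* Put $u_0=\sqrt e\,\mathcal V_0$. By Proposition 3 we can fix $u_-<u_0<u_+$, arbitrarily close to $u_0$, with
$$
u_+\le2u_-,\qquad W_{\Gamma^+}(4)>4,\quad\text{where }\Gamma^+=\Gamma_*u_+/u_- .
$$
The constants $C$ below do not depend on $\gamma$ or $g_2$. We reduce $\varepsilon_0$ finitely many times without further mention.

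**Step 1: the approach to the electrode.** Along $x^0$ we have $u\to u_0$, so $\dot w>0$ and $w>0$ near $t_0$. Then (3) gives $w^2/(2s)\to u_0^2$.

Choose $\theta<\min\{t_0,d/2\}$ such that the function $a$ of $x^0$ lies in $]u_-,u_+[$ on $J=[t_0-\theta,t_0+\theta]$. On $J$, the function $a$ depends only on the solution up to the time $t_0-d/2$. Hence, for small parameters, it is piecewise $C^1$ with $|\dot a|\le L$ for a fixed $L$, and it is uniformly Lipschitz in $(\gamma,g_2)$. Put $\mu=L+|k|+1$.

Now fix a large $s_1>\max\{2,\,2/\theta,\,2\mu/u_-\}$ such that the speed of $x^0$ at $s_1$ satisfies
$$
1<u_-\sqrt{2s_1}<w<u_+\sqrt{2s_1}, \tag{12}
$$
and such that, for small parameters,
$$
u_-\le p\le u_+,\qquad A:=p^2-x^2(1-x)\ge u_-^2\qquad\text{if }t\in J,\ s\ge s_1 . \tag{13}
$$
For small parameters the solution crosses $s=s_1$ transversally at a time $t_1\in\,]t_0-\theta,t_0[$, and (12) holds there. Both $t_1$ and $w(t_1)$ are Lipschitz in the parameters.

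By (13), $w$ cannot vanish on $J\cap[t_1,t_*[$. Since $1/s_1<\theta/2$, exactly one of the following holds:

(T) $w>1$ on $[t_1,t_*[$, and $t_*<t_0+\theta/2$;

(C) there is a first time $\bar t\in\,]t_1,t_0+\theta/2[$ with $w(\bar t)=1$.

**Step 2: (C) implies capture.** Put $A_0=u_-^2/2$ and $\bar s=s(\bar t)$. For small $\ell$, (3) and (13) give
$$
ww'\ge A_0-\gamma sw\qquad\text{when }w\le1,\ t\in J\cap[t_1,t_*[ .
$$
Since $w'(\bar s)\le0$, we get $\gamma\bar s\ge A_0$. On $J\cap[\bar t,t_*[$ the decreasing function $A_0/(\gamma s)$ is then a lower barrier for $w$, so $\dot s\ge A_0s/\gamma$.

Let $N_0=1+(u_++1)^2/A_0$. If $\ell N_0\le1$, then $ww'\le(u_++1)^2-A_0N_0<0$ on the level $w=N_0$. So $w\le N_0$ on $J\cap[\bar t,t_*[$. By Lemma 1 the solution exists beyond $t_2=t_0+\theta$, and
$$
\varepsilon:=x(t_2)\le\bar s^{-1}\exp\big(-A_0\theta/(2\gamma)\big).
$$
For small $\gamma$ this gives (5). By the first part of Lemma 2, $x$ is uniformly bounded, so the constant $M$ of that lemma can be chosen uniformly.

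Let $N=\max_{[-d,t_2]}|w|\ge1$. This number need not be uniformly bounded, but we claim that $\kappa N\le C\gamma\bar s$. If the maximum is attained outside $]t_1,\bar t[$, then $N\le C$, and the claim follows from $\gamma\bar s\ge A_0$. Otherwise $w'=0$ at the maximum, so $(p-hN)^2\le\gamma\bar sN+1$. Then
$$
\kappa N^2\le2u_+^2+2\gamma\bar sN+2\le C\gamma\bar sN,
$$
as claimed. It follows that
$$
\frac{2\varepsilon\big((M+2\ell N)^2+1\big)}{N}\le C\gamma\bar s\,\varepsilon\le C\gamma\exp\big(-A_0\theta/(2\gamma)\big)<\gamma .
$$
Thus (6) holds and the solution is captured. In particular, capture is equivalent to $t_*>t_0+\theta$, which is an open condition on the parameters.

**Step 3: nonnegative gains.** For $h=0$, Lemma 1 excludes (T). Let $h>0$ be small and suppose (T). Then $u(t_1)>u_-/2>\mu x(t_1)$. At a first later time with $u=\mu x$ we would have $\dot w\le\mu^2$. The left derivative of $u-\mu x$ would then be
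$$
\dot a+(\mu-k)w-h\dot w\ge1-h\mu^2>0,
$$
which is impossible. Hence $u>0$ and $w<u_+/h$ on $[t_1,t_*[$, against Lemma 1. This proves assertion 1.

**Step 4: location of the threshold.** From now on $h=-\ell<0$. By (13),
$$
(u_-+\ell w)^2-\gamma sw\le ww'\le(u_++\ell w)^2-\gamma sw .
$$
The corresponding equalities, with $w(0)=0$, are solved by
$$
w_\pm(s)=\frac{u_\pm}{\ell}\,W_{\gamma/(u_\pm\ell^3)}(\kappa s).
$$
The graph of $w_\pm$ is the forward orbit of the origin for the field $\big(w,(u_\pm+\ell w)^2-\gamma sw\big)$ in the $(s,w)$ plane. This field is smooth in $(\gamma,\ell)$, so $w_\pm(s_1)\to u_\pm\sqrt{2s_1}$ as $(\gamma,\ell)\to0$. By (12) and comparison, $w_-(s_1)>1$ and
$$
w_-(s)\le w\le w_+(s)\qquad\text{on }J\cap[t_1,t_*[ . \tag{14}
$$
If $\gamma\le\Gamma_*u_-\ell^3$, then $w_-$ is increasing, so (T) holds. If $\gamma>\Gamma_*u_+\ell^3$, then $w_+$ is bounded, and Lemma 1 excludes (T).

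Since capture is an open condition, there is a largest $\gamma_c\in\,]0,\varepsilon_0[$ for which (T) holds, and
$$
\Gamma_*u_-\ell^3\le\gamma_c\le\Gamma_*u_+\ell^3 . \tag{15}
$$
The solution is captured for $\gamma>\gamma_c$. By Remark 1 and Theorem 5, the contact at $\gamma_c$ is critical.

Because $\gamma_c\to0$ as $\ell\to0$, any other admissible choice of $u_\pm$ gives the same $\gamma_c$ for small $\ell$. Letting $u_\pm\to u_0$ in (15), and using $u_0\ell^3=e^2\mathcal V_0|g_2|^3$, we obtain (11).

**Step 5: every $\gamma<\gamma_c$ gives a runaway.** A direct comparison is not available, because two solutions reach the same gap at different times and with different pasts. We therefore estimate the speed and the time together.

Put $\delta=\gamma_c-\gamma>0$ and $s_2=4/\kappa$, and mark with a hat the quantities belonging to $\gamma_c$. In case (C) we would have $\bar s\ge A_0/\gamma_c>s_2$. So both solutions reach $s_2$ within $J$, with speed greater than $1$. By (14) and (15), both speeds are at least $(u_-/\ell)W_{\Gamma^+}(\kappa s)$. Hence
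$$
w,\hat w\ge C^{-1}\sqrt s\ \text{ on }[s_1,s_2],\qquad \hat w(s_2)>2u_+/\ell .
$$
For $s\ge s_2$, on the level $\hat w=2u_+/\ell$ we have
$$
\hat w\hat w'\le9u_+^2-8\Gamma_*u_-u_+\le(9-4\Gamma_*)u_+^2<0 .
$$
Since $\hat w$ is unbounded, it follows that $\hat w>2u_+/\ell$ for all $s\ge s_2$.

Regard the times as functions of $s$, and put $z=w-\hat w$ and $\tau=\hat t-t$. Equation (3) reads $w'=\kappa w+2\ell p-\gamma s+A/w$. As long as $w>1$, subtraction gives
$$
z'=\alpha z+\delta s+r,\qquad\tau'=\frac{z}{s^2w\hat w},\qquad\alpha=\kappa-\frac{\hat A}{w\hat w},
$$
where $r=2\ell(p-\hat p)+(A-\hat A)/w$. By Step 1,
$$
|r|\le C(\delta+|\tau|),\qquad|z(s_1)|+|\tau(s_1)|\le C\delta .
$$

On $[s_1,s_2]$ we have $-C/s\le\alpha\le\kappa$. So the kernel $\exp\int_\sigma^s\alpha$ is at most $\exp4$, and it is at least $C^{-1}$ when $s/2\le\sigma\le s$. Let $\rho(s)=\delta+\max_{[s_1,s]}|\tau|$. Variation of constants gives $|z|\le C(\delta s^2+s\rho)$, and therefore
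$$
\rho(s)\le C\delta+C\int_{s_1}^s\Big(\frac\delta\sigma+\frac{\rho(\sigma)}{\sigma^2}\Big)\mathrm d\sigma .
$$
Gronwall's lemma yields $\rho\le C\delta\ln s$. Using variation of constants again, for small $\ell$ we get
$$
z(s_2)\ge C^{-1}\delta s_2^2-C\delta s_2\ln s_2\ge C^{-1}\delta\,\ell^{-4}.
$$
Consequently the inequality
$$
\delta+|\tau|<\ell^3z \tag{16}
$$
holds at $s_2$. While it holds, $w>\hat w>2u_+/\ell>1$, so $\alpha\ge3\kappa/4$ and $|r|\le C\ell^3z\le\kappa z/4$. Then
$$
z'\ge\kappa z/2,\qquad|\tau'|\le C\ell^6z<\ell^3z' .
$$
Thus (16) persists for all $s\ge s_2$. The solution satisfies (T), and $w\ge z$ grows exponentially in $s$. By Theorem 5 it is a runaway. ∎

### DC voltages and large gains

In this subsection $V\equiv v_0>0$ and $u_0=\sqrt e\,v_0$. Neither the damping nor the gains are assumed to be small.

**Theorem 7 (Collision at any voltage).** *Let $f=\gamma/x^3$, or let $f=c$ and put $\gamma=c$. Assume that $g_1\le0$, $g_2<0$ and*
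$$
ev_0|g_2|\ge2+\frac1d+2\gamma+\frac{4\gamma}{eg_2^2}.
$$
*If $\varphi\equiv x_0\in[2/3,1]$ and $x_0^2(1-x_0)<ev_0^2$, then the solution is a runaway.*

*Proof.* Put $\lambda=1+1/d$ and $Z=u_0\ell+\kappa w/4-1-\gamma s$. The hypotheses give $Z(0)>\lambda+4\gamma/\kappa$ and $\dot w(0)>0=w(0)$.

Suppose that $\dot w>\lambda w$ on $[0,t[$, with $0<t<t_*$. On $[0,t]$ we then have $x\le x_d$, $w_d\le w/2$ and $x_0-x\le w$. Hence
$$
u\ge u_0+\ell w/2,\qquad u_0^2s^2-1+x\ge-(x_0-x)\ge-s^2w .
$$
Now (3) gives $\dot w\ge s^2wZ$, so that $\dot Z\ge\frac\kappa4\dot s\,(Z-4\gamma/\kappa)$. Therefore
$$
Z-4\gamma/\kappa>\lambda\exp\big(\kappa(s-1/x_0)/4\big),
$$
and in particular $\dot w>\lambda w$ at the time $t$ as well.

These inequalities thus hold on all of $[0,t_*[$. Since $w$ increases, $t_*<\infty$. Since $w$ grows exponentially in $s$, Theorem 5 shows that the solution is a runaway. ∎

**Remark 3.** The rest position $x_0=1$ is always admissible. If $v_0<v_0^*$, every $x_0\in\,]x_2,1]$ is admissible, where $x_2>2/3$ is the working equilibrium. So collisions start arbitrarily close to this equilibrium.

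For the other sign of $g_2$, the controller removes the infinite impact speed of the $2/3$ law.

**Theorem 8 (Soft landing).** *Let $v_0>v_0^*$, $g_1\le0<g_2$ and $\varphi\equiv1$. For both damping laws, $\dot x<0$ and $\mathcal V>0$ on $]0,t_*[$. Moreover:*

1. *If $f=\gamma/x^3$, the solution is captured.*
2. *If $f=c$, the solution has a soft contact and bounded acceleration. With the other parameters fixed,*
$$
\lim_{g_2\to\infty}g_2\,\dot x(t_*)^2=\frac2d\Big(v_0-\frac{4}{15\sqrt e}\Big). \tag{17}
$$

*Proof.* Put $\eta=x_d-x$ and $\nu=u_0^2-4/27>0$. The control law reads
$$
h\dot\eta=h(w-w_d)=u_0-u+|k|\eta . \tag{18}
$$

**Step 1: positivity.** Both $w$ and $u$ are positive for small $t>0$. Consider a first later time at which one of them vanishes. At that time $\eta>0$ and $w_d\ge0$.

If $w=0$, then $u\ge u_0$ by (18), and (3) gives $x^2\dot w\ge\nu>0$, which is impossible.

If $u=0$, then $w>w_d$ by (18). Taking left derivatives,
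$$
\dot w=-(1-x)-f(x)w,\qquad\dot w_d\ge-(1-x_d)-f(x_d)w_d .
$$
The second inequality is also valid for $t\le d$, where both sides vanish. Since $f$ is nonincreasing, $\dot w_d-\dot w\ge\eta>0$. Hence $\dot u=|k|(w-w_d)+h(\dot w_d-\dot w)>0$, which is again impossible.

**Step 2: the outcome.** From $u>0$, $0\le\eta\le1$ and (18), we obtain
$$
w(t)\le\frac{u_0+|k|}{h}\Big(1+\frac td\Big),\qquad\int_0^tu\ge u_0t-h\eta(t). \tag{19}
$$
Integrate (4), using $u^2\ge2u_0u-u_0^2$ and $x^2w+2\int_0^txw^2\le\max_{[0,t]}w$. This gives
$$
\nu t\le2u_0h\,\eta(t)+\max_{[0,t]}w+\int_{x(t)}^1r^2f(r)\,\mathrm dr . \tag{20}
$$
Suppose that $t_*=\infty$, and put $x_\infty=\lim x$ and $F=\int_{x_\infty}^1f$. From $\dot w\ge-1-f(x)w$ we get $w(t)\le w(t+\sigma)+\sigma+F$ for $\sigma\ge0$. Averaging over $\sigma\in[0,1]$ gives $w\le2+F$. If $F$ were finite, the right side of (20) would be bounded, which is absurd. So $F=\infty$.

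For linear damping this proves $t_*<\infty$. By (19) and Theorem 5, the contact is soft. The function $q=u/x>0$ satisfies
$$
x\dot q=\dot a-kw+h(1-x+cw)+qw-hq^2 .
$$
The right side is negative for large $q$, so $q$ and $\dot w$ are bounded.

For squeeze film damping, (19) and Lemma 1 give $t_*=\infty$. Then $F=\infty$ means that $x_\infty=0$.

**Step 3: the landing speed.** Let $f=c$, let $h$ be large, and let $C$ be independent of $h$. From (19) and (20), $\nu t/2\le2u_0h\eta+C$. We integrate this inequality, use $\int_0^t\eta=d-\int_{t-d}^tx\le d$, and return to (19). The result is
$$
t_*\le C\sqrt h,\qquad w+\eta\le C/\sqrt h . \tag{21}
$$
Define
$$
R=1-x+cw,\qquad\psi=x\sqrt R,\qquad Q(t)=\int_{t-d}^t|\dot w|,\qquad\bar Q=\sup_{[0,t_*[}Q<\infty .
$$
Since $x^2\dot w=u^2-\psi^2$, the functions $\dot w$ and $u-\psi$ have the same sign. Differentiating (18), we find that almost everywhere
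$$
\frac{\mathrm d}{\mathrm dt}\big(|u-\psi|+hQ\big)\le|k|(w+w_d)+|\dot\psi| . \tag{22}
$$
By the Cauchy–Schwarz inequality on intervals of length $d$, and by (21),
$$
\int_0^{t_*}|\dot w|^{1/2}\le\Big(1+\frac{t_*}d\Big)\sqrt{\bar Q\,d}\le C\sqrt{h\bar Q}.
$$
Because $\dot w\ge-R$, we also have
$$
\frac{\mathrm d}{\mathrm dt}\sqrt R=\frac{w+c\dot w}{2\sqrt R}\ge-\frac c2|\dot w|^{1/2}.
$$
As $R$ is bounded and $x$ is monotone, the total variations of $\sqrt R$ and $\psi$ are at most $C+C\sqrt{h\bar Q}$. Integrating (22) now gives $h\bar Q\le C+C\sqrt{h\bar Q}$, that is, $\bar Q\le C/h$. Since $\eta=\int_{t-d}^tw$ and $|u-\psi|^2\le|\dot w|$, we conclude that
$$
|\eta/d-w|\le C/h,\qquad\int_0^{t_*}|u-\psi|\le C . \tag{23}
$$
Finally, multiply (18) by $\eta/d$ and integrate. By (21) and (23),
$$
\frac{h}{2d}\eta(t_*)^2=\int_0^{t_*}(u_0-\psi)\,w\,\mathrm dt+O(h^{-1/2})\;\longrightarrow\;\int_0^1\big(u_0-x\sqrt{1-x}\big)\mathrm dx=u_0-\frac4{15}.
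$$
By (23), $\tfrac12hd\,w(t_*)^2$ has the same limit. This is (17). ∎

## 4. Numerical examples

We evaluate the leading terms of (11) and (17) for the parameters of [3], namely $e=9.9\times10^{-6}$ and $\gamma=3\times10^{-4}$, for which $v_0^*\approx122.3$. We take a step $v_0=125$ from rest, with $g_1=0$. These figures are only indicative: we have not estimated $\varepsilon_0$ or the error terms, nor simulated the equation.

By the bounds on $\Gamma_*$, the coefficient $\Gamma_*e^2v_0$ in (11) lies between $3.26\times10^{-8}$ and $3.47\times10^{-8}$. The cubic law then places the failure of the film at a gain between $-21$ and $-20.5$. At that gain the small parameter of the proof is $\kappa\approx4\times10^{-3}$. For comparison, the simulations of [3], made with linear damping at a lower voltage, use gains down to $-123$.

For linear damping and $d=1$, formula (17) gives a landing speed of about $9/\sqrt{g_2}$, whatever the value of $c$. Here the large parameter of the proof is $h=\sqrt e\,g_2$, so this law concerns gains much larger than $1/\sqrt e\approx318$.

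## Appendix

*Proof of Proposition 3.* Consider the forward orbit of the origin for the field $\big(W,(1+W)^2-\Gamma SW\big)$ in the $(S,W)$ plane. It enters $W>0$, where it is the graph of a solution of
$$
W'=F_\Gamma(S,W):=W+2+\frac1W-\Gamma S .
$$
Such a solution cannot reach $0$ or $\infty$ at a finite $S>0$. This gives existence and continuity in $\Gamma$, and (7) gives $W^2\sim2S$. Since $\partial_WF_\Gamma\le1$, a positive subsolution lies below a positive supersolution whenever both tend to $0$ at $S=0$. Uniqueness and monotonicity in $\Gamma$ follow.

At a critical point, $W''=-\Gamma<0$. So either $W'<0$ from some point on, and $W$ is bounded, or $W'>0$ everywhere. In the second case $W$ is unbounded, since otherwise $W'\to-\infty$. Let $G$ be the set of $\Gamma>0$ of the second kind. It is closed in $]0,\infty[$, and by monotonicity $\Gamma\in G$ implies $]0,\Gamma]\subset G$.

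Let $H(S)$ be the positive root of $H^2=2S+\Gamma SH$, which grows linearly. From $S=H^2/(2+\Gamma H)$ we compute
$$
H'-F_\Gamma(S,H)=\Gamma-2-\frac{\Gamma}{4+\Gamma H}-\frac{2H}{2+\Gamma H}.
$$
For $\Gamma=8/3$ and $\Gamma=2\sqrt2$ this equals, respectively,
$$
-\frac{H(15+2H)}{3(3+2H)(3+4H)}\le0\qquad\text{and}\qquad\frac{(3-2\sqrt2)(H-1)^2}{(\sqrt2+H)(1+\sqrt2H)}\ge0 .
$$
Hence $8/3\in G$, and $W_{2\sqrt2}$ grows at most linearly.

If some $\Gamma>2\sqrt2$ belonged to $G$, then $z=W_{2\sqrt2}-W_\Gamma\ge0$ would satisfy, for large $S$,
$$
z'=\Big(1-\frac1{W_{2\sqrt2}W_\Gamma}\Big)z+(\Gamma-2\sqrt2)S\ge\frac z2+1 .
$$
It would grow exponentially, a contradiction. Thus $G=\,]0,\Gamma_*]$ with $8/3\le\Gamma_*\le2\sqrt2$.

Finally, $F_{\Gamma_*}(S,4)<0$ for $S\ge4$. So the increasing unbounded function $W_{\Gamma_*}$ passes the value $4$ before $S=4$. ∎
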